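# A Short Proof of Eigendecay Estimates and Learning Rates for Dot-product Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the main results of Scetbon and Harchaoui on dot product kernels on the sphere: the learning rate theorem for regularized least-squares, and the eigenvalue decay estimates in three regimes. The learning rates follow from one identity and one application of Bernstein's inequality in a Hilbert space, whose proof is included. They hold for every input distribution and with a better dependence on the confidence level. The eigenvalue estimates reduce to elementary bounds on binomial coefficients.

## Introduction

Dot product kernels are a natural choice for normalized data, and they arise in the study of wide neural networks. On the unit sphere they take the form

$$K(x,x')=\sum_{n\ge0}b_n\langle x,x'\rangle^n,\qquad x,x'\in S^{d-1}.\tag{1}$$

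Their spectra were studied by Smola et al. [16] and by Azevedo and Menegatto [1]. Scetbon and Harchaoui [15] estimated the eigenvalues when $(b_n)$ decays super-geometrically, geometrically or polynomially (their Props. 2.1–2.4). Their main theorem (Theorem 3.1) gives high-probability rates for regularized least-squares (RLS) in the geometric regime, including for targets outside the reproducing kernel Hilbert space (RKHS). Its proof passes through spherical harmonics, a comparison of spectra under a change of measure, and an oracle inequality of Fischer and Steinwart [6].

We prove that theorem without any of these three steps. The difference between the RLS estimator $\hat f$ and its population version $f_\lambda$ satisfies

$$\hat f-f_\lambda=Z(1,\hat f),$$

where $Z$ is a centered average of independent rank-one operators built from the pairs $(y_i,K(x_i,\cdot))$. A single bound on $\|Z\|$ controls the noise and the random design together, for all source conditions. We also give a separate short proof of the eigenvalue estimates.

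Sec. 1 sets the notation and writes the eigenvalues as binomial sums. Sec. 2 states the decay estimates, and Sec. 3 states the learning rates. Table 1 collects the results, and the proofs are in the Appendix.

**Related work.** Several of our ingredients are known, and we identify them here.

*Dot product kernels.* Lemma 1.1 rewrites the eigenvalue formula of [1]. We derive it from Hecke's classical Gaussian identity [17, Ch. IV]. The polynomial exponent of [15] is not sharp, and sharper ones appear in Bietti and Bach [3] and Murray et al. [12]. We claim no novelty for the exponents.

*Regularized least-squares.* Our argument belongs to the integral operator method of Caponnetto and De Vito [5]. Preconditioning the covariance error on one side is standard there [4, 5, 8]. These analyses, and those covering targets outside the RKHS [6, 9], bound the covariance error and the noise term separately, and then compare the empirical and population resolvents. The proof in [6] also needs a Bernstein inequality for self-adjoint operators and a sup-norm bound on $f_\lambda$. Ours has one deviation bound, inverts no empirical operator, and needs neither of those two tools. The simplification comes from adjoining the response to the feature vector, a device familiar from sketched least-squares [18].

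*Elementary analyses.* Mourtada and Rosasco [11] analyze ridge regression without concentration inequalities, building on [10]. Their bound holds in expectation, assumes that the target lies in the RKHS, and does not exploit further smoothness. It therefore does not give the theorem considered here.

*Effective dimension.* Belkin [2] used approximation theory to obtain spectral bounds that do not depend on the input distribution. Lemma 3.1 is the integral operator version of the rank-plus-trace bound of Janz, Akhavan and Tsybakov [7, Theorem 1], and it has the same proof.

## 1 Dot Product Kernels and their Eigenvalues

**Kernel.** Throughout, $d\ge2$ and the coefficients in (1) are nonnegative and summable. Thus $K$ is continuous and positive semi-definite. We write $H$ for its RKHS and $\bar b_k:=\sum_{n\ge k}b_n$.

**Integral operator.** Let $T_K$ be the integral operator of $K$ for the surface measure, whose total mass is $|S^{d-1}|$. Let $\eta_0\ge\eta_1\ge\cdots$ be its positive eigenvalues with multiplicity, padded with zeros if there are finitely many.

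**Spherical harmonics.** A spherical harmonic of degree $m$ is the restriction to $S^{d-1}$ of a homogeneous harmonic polynomial of degree $m$. We use two textbook facts [17, Ch. IV]. The spaces of harmonics form an orthogonal decomposition of $L_2(S^{d-1})$, and those of degree at most $k$ have total dimension

$$N_k=\binom{k+d-1}{d-1}+\binom{k+d-2}{d-1}.$$

Set $w_k:=\prod_{j=1}^k \frac{j}{j+d/2-1}$. This sequence is non-increasing with $w_0=1$, and taking logarithms shows that $w_k\asymp(k+1)^{1-d/2}$. The next lemma is proved in Appendix B.1.

**Lemma 1.1.** *Every spherical harmonic of degree $m$ is an eigenfunction of $T_K$ with eigenvalue*

$$\lambda_m=|S^{d-1}|\sum_{s\ge0}b_{m+2s}\,w_{m+s}\,2^{-(m+2s)}\binom{m+2s}{s}.\tag{2}$$

The formula printed in [15] differs from (2) by a factor $1/2$, which affects no estimate. Keeping only the term $s=0$, or bounding each weight and each binomial probability by $1$, gives

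$$|S^{d-1}|\,b_m w_m2^{-m}\le\lambda_m\le|S^{d-1}|\,\bar b_m.\tag{3}$$

| Coefficients | $\eta_m$ | $\mathrm{df}_\nu(\lambda)$ | RLS rate, $1<\beta\le2$ |
|---|---|---|---|
| $b_n=O(n^{-\alpha})$ | $m^{-\frac{d/2+\alpha-3/2}{d-1}}$ | $\lambda^{-q}$, $q=\frac{d-1}{d+\alpha-2}$ | $\ell^{-\beta/(\beta+q)}$ |
| $b_n=O(r^n)$ | $r^{\frac12m^{1/(d-1)}}$ | $(\log\frac1\lambda)^{d-1}$ | $\frac1\ell(\log\ell)^{d-1}$ |
| $b_n/b_{n-1}=O(n^{-\delta})$ | $m^{-\frac{\delta}{8(d-1)}m^{1/(d-1)}}$ | $\big(\frac{\log(1/\lambda)}{\log\log(1/\lambda)}\big)^{d-1}$ | $\frac1\ell\big(\frac{\log\ell}{\log\log\ell}\big)^{d-1}$ |

*Table 1. Upper bounds, up to constants. The last two columns use the notation of Sec. 3 and hold for every input distribution $\nu$.*

## 2 Eigenvalue Decay in the Three Regimes

The following statements contain Props. 2.1–2.4 of [15]. They are proved in Appendix B.2.

**Super-Geometric Decay.** One estimate covers all values of $\delta$.

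**Proposition 2.1.** *Let $\gamma,\delta>0$, and suppose that $0<b_n\le\gamma n^{-\delta}b_{n-1}$ for all large $n$. Then $T_K$ has infinitely many positive eigenvalues, and*

$$\lambda_m=O\!\left(\frac{b_m\exp(\gamma^2m^{1-2\delta})}{2^m\,m^{(d-2)/2}}\right),\qquad \eta_m=O\!\left(m^{-\frac{\delta}{8(d-1)}m^{1/(d-1)}}\right).$$

For $\delta\ge1/2$ the exponential factor is bounded. For $\delta<1/2$ it is of smaller order than the factor $m^{(1-2\delta)(m\delta/2+1)}$ in [15].

**Geometric Decay.** Here the bounds are two-sided.

**Proposition 2.2.** *Suppose that $c_2r^n\le b_n\le c_1r^n$ for all $n$, where $0<r<1$ and $c_1,c_2>0$. There are $C_1,C_2>0$ such that, for all $m\ge0$,*

$$C_2(r/4)^m\le\lambda_m\le C_1r^m,\qquad C_2(r/4)^{(d-1)m^{1/(d-1)}}\le\eta_m\le C_1r^{\frac12m^{1/(d-1)}}.$$

*The upper bounds need only $b_n\le c_1r^n$.*

In the notation of [15], these two propositions have $c=Q_1=2(d-1)!$ and $Q_2=(d-2)!$. Those constants are called universal there, but they depend on $d$ in the original proofs as well. This cannot be avoided: for instance, our lower bound forces $Q_1\ge(d-2)!\log(1/r)/\log(4/r)$.

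**Polynomial Decay.** Only an upper bound on the coefficients is assumed.

**Proposition 2.3.** *If $b_n=O(n^{-\alpha})$ with $\alpha>1$, then*

$$\lambda_m=O\big(m^{-(d/2+\alpha-3/2)}\big),\qquad \eta_m=O\big(m^{-(d/2+\alpha-3/2)/(d-1)}\big).$$

## 3 Statistical Bounds for Regularized Least-Squares

Nothing in this section depends on Lemma 1.1 or on Sec. 2. Here $\lambda$ and $\lambda_\ell$ denote regularization parameters.

**Learning problem.** Let $\mathbf z=(x_i,y_i)_{i=1}^\ell$ be an i.i.d. sample from a distribution $\rho$ on $S^{d-1}\times\mathbb R$. Let $\nu$ be the law of $x$, let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L_2(\nu)$. Write $T_\nu$ for the integral operator of $K$ on $L_2(\nu)$. The RLS estimator and the effective dimension are

$$f_{\mathbf z,\lambda}:=\operatorname*{argmin}_{f\in H}\Big\{\frac1\ell\sum_{i=1}^\ell(f(x_i)-y_i)^2+\lambda\|f\|_H^2\Big\},\qquad \mathrm{df}_\nu(\lambda):=\operatorname{Tr}\big(T_\nu(T_\nu+\lambda)^{-1}\big).$$

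**Assumptions 3.1.** *For constants $B,B_\infty,L,\sigma>0$ and a parameter $0<\beta\le2$:*

1. *$f_\rho(x)^2\le B_\infty$ almost surely.*
2. *$f_\rho=T_\nu^{\beta/2}g$ for some $g$ with $\|g\|_\rho^2\le B$.*
3. *$\mathbb E\big[|y-f_\rho(x)|^p\mid x\big]\le\frac12p!\,\sigma^2L^{p-2}$ almost surely, for every integer $p\ge2$.*

These are the assumptions of [15], except that $\nu$ need not have a bounded density. The effective dimension can be bounded directly from the series (1); see Appendix C.1.

**Lemma 3.1.** *For every probability measure $\nu$ on $S^{d-1}$, every $\lambda>0$ and every integer $k\ge1$,*

$$\mathrm{df}_\nu(\lambda)\le2k^{d-1}+\bar b_k/\lambda.$$

**Geometric Case.** We now state the main theorem. Its proof consists of Appendices A, C.1 and C.2.

**Theorem 3.1.** *Suppose that $b_n=O(r^n)$ with $0<r<1$. Define $\lambda_\ell$ and $a_\ell$ as follows.*

- *If $\beta>1$, let $\lambda_\ell=\ell^{-1/\beta}$ and $a_\ell=(\log\ell)^{d-1}/\ell$.*
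- *If $\beta=1$, let $\lambda_\ell=a_\ell=(\log\ell)^\mu/\ell$, for any fixed $\mu>d-1$.*
- *If $\beta<1$, let $\lambda_\ell=(\log\ell)^{(d-1)/\beta}/\ell$ and $a_\ell=(\log\ell)^{d-1}/\ell^\beta$.*

*There are constants $A,C$, depending only on $K,d,B,B_\infty,L,\sigma$, with the following property. Let $\rho$ satisfy Assumptions 3.1, let $\tau\ge1$, and let $\ell\ge3$ satisfy*

$$A\tau(\log\ell)^{d-1}/\ell\le\lambda_\ell\le1.\tag{4}$$

*Then, with probability at least $1-e^{-4\tau}$,*

$$\|f_{\mathbf z,\lambda_\ell}-f_\rho\|_\rho^2\le C\tau a_\ell.$$

*In each of the three cases, (4) holds for all sufficiently large $\ell$.*

The bound in [15, Theorem 3.1] is $3C\tau^2a_\ell$, with the same regularization parameters, the same probability, and $C$ independent of $\beta$. Theorem 3.1 therefore contains it.

**Super-Geometric and Polynomial Cases.** Only the choice of $k$ in Lemma 3.1 changes; see Appendix C.3.

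**Proposition 3.2.** *(a) Under the hypothesis of Proposition 2.1, Theorem 3.1 holds with $\log\ell$ replaced throughout by $\log\ell/\log\log\ell$.*

*(b) Suppose that $b_n=O(n^{-\alpha})$ with $\alpha>1$, and that Assumptions 3.1 hold with $\beta>1$. Put $q=(d-1)/(d+\alpha-2)$ and $\lambda_\ell=\ell^{-1/(\beta+q)}$. There is a constant $C$ such that, for each $\tau\ge1$ and all large $\ell$, with probability at least $1-e^{-4\tau}$,*

$$\|f_{\mathbf z,\lambda_\ell}-f_\rho\|_\rho^2\le C\tau\,\ell^{-\beta/(\beta+q)}.$$

Part (b) improves the rate tabulated in [15], where $q=(d-1)/(d/2+\alpha-3/2)$. In part (a) we keep the condition $\mu>d-1$. The appendix of [15] also lists the endpoint $\mu=d-1$ in that regime, which we do not claim.

**Conclusion.** The learning rates of [15] need only a dimension count for polynomials and one deviation bound. Spherical harmonics are needed only for the individual eigenvalues, which binomial estimates then control. We have not revisited the minimax lower bound or the neural network examples of [15].

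## Appendix

**Outline.** Appendix A bounds the error of RLS for a general kernel. Appendix B proves the eigenvalue estimates and is independent of the other two. Appendix C bounds the effective dimension and deduces the learning rates.

## A Regularized Least-Squares with a General Kernel

In this appendix $K$ may be any bounded measurable kernel with a separable RKHS. Put

$$\kappa:=\max\{1,\sup_xK(x,x)\},\qquad R:=\max(\sigma,L)+\sqrt{B_\infty}+\sqrt\kappa,\qquad C_0:=648R^2(1+\sqrt{\kappa B})^2.$$

**Theorem A.1.** *Let Assumptions 3.1 hold. Let $0<\lambda\le1$, $\tau\ge1$ and $D\ge\max\{1,\mathrm{df}_\nu(\lambda)\}$, and suppose that $\ell\lambda\ge324R^2\tau D$. Then, with probability at least $1-e^{-4\tau}$,*

$$\|f_{\mathbf z,\lambda}-f_\rho\|_\rho^2\le2B\lambda^\beta+C_0\,\lambda^{-(1-\beta)_+}\,\frac{\tau D}{\ell}.$$

The only probabilistic tool is Bernstein's inequality in a Hilbert space. The inequality and the argument below are due to Pinelis and Sakhanenko [13, 14].

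**Lemma A.2.** *Let $\xi,\xi_1,\dots,\xi_\ell$ be i.i.d. in a separable Hilbert space. Suppose that $v,M>0$ and $\mathbb E\|\xi\|^p\le\frac12p!\,vM^{p-2}$ for all integers $p\ge2$. If $\tau\ge1$ and $\ell v\ge16\tau M^2$, then, with probability at least $1-e^{-4\tau}$,*

$$\Big\|\frac1\ell\sum_i\xi_i-\mathbb E\xi\Big\|\le9\sqrt{\tau v/\ell}.$$

*Proof.* For fixed vectors $u,h$, let $F(s)=\cosh\|u+sh\|$. Cauchy–Schwarz gives

$$\frac{d^2}{ds^2}\|u+sh\|^{2k}\le2k(2k-1)\|h\|^2\|u+sh\|^{2k-2}.$$

Summing the series of $\cosh$, we get $F''(s)\le\|h\|^2F(s)\le\|h\|^2e^{s\|h\|}F(0)$ for $s\ge0$. Integrating twice,

$$\cosh\|u+h\|\le\big(e^{\|h\|}-\|h\|\big)\cosh\|u\|+F'(0),\tag{5}$$

where $F'(0)$ is linear in $h$.

Let $t=\sqrt{\tau/(\ell v)}$, so that $2tM\le1/2$, and let $h_i=t(\xi_i-\mathbb E\xi)$. Since $\mathbb E\|h_i\|^p\le(2t)^p\,\mathbb E\|\xi\|^p$,

$$\mathbb E\big[e^{\|h_i\|}-\|h_i\|\big]\le1+2t^2v\sum_{p\ge2}(2tM)^{p-2}\le1+4\tau/\ell.$$

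Apply (5) to one summand at a time. The linear term has mean zero, so $\mathbb E\cosh\|\sum_ih_i\|\le e^{4\tau}$. By Markov's inequality, $\mathbb P(\|\sum_ih_i\|>9\tau)\le2e^{-5\tau}\le e^{-4\tau}$. Dividing by $t\ell$ gives the claim. ∎

*Proof of Theorem A.1.* Write $\hat f=f_{\mathbf z,\lambda}$ and $K_x=K(x,\cdot)$. Let $S:H\to L_2(\nu)$ be the natural map. Then $T_\nu=SS^*$, and $\Sigma:=S^*S=\mathbb E[K_x\otimes K_x]$ has the same nonzero eigenvalues, all at most $\kappa$. Let $H_\lambda$ be the space $H$ with the inner product

$$\langle f,h\rangle_\lambda:=\langle f,h\rangle_\rho+\lambda\langle f,h\rangle_H=\langle(\Sigma+\lambda)f,h\rangle_H.$$

The elements $\phi_x:=(\Sigma+\lambda)^{-1}K_x$ and $f_\lambda:=(\Sigma+\lambda)^{-1}S^*f_\rho$ satisfy

$$\langle\phi_x,h\rangle_\lambda=h(x),\qquad\langle f_\lambda,h\rangle_\lambda=\langle f_\rho,h\rangle_\rho\qquad(h\in H).$$

Since $\|\phi_x\|_\lambda^2=\langle(\Sigma+\lambda)^{-1}K_x,K_x\rangle_H$, we have

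$$\|\phi_x\|_\lambda^2\le\kappa/\lambda,\qquad\mathbb E\|\phi_x\|_\lambda^2=\mathrm{df}_\nu(\lambda)\le D.\tag{6}$$

*The identity.* To a pair $(x,y)$ associate the rank-one operator

$$\xi_{x,y}:\mathbb R\oplus H\to H_\lambda,\qquad(c,f)\mapsto(cy-f(x))\,\phi_x,$$

and let $Z:=\frac1\ell\sum_i\xi_{x_i,y_i}-\mathbb E\xi_{x,y}$. The first-order condition for $\hat f$ reads $\frac1\ell\sum_i(y_i-\hat f(x_i))h(x_i)=\lambda\langle\hat f,h\rangle_H$ for all $h\in H$. Therefore

$$\langle Z(1,\hat f),h\rangle_\lambda=\lambda\langle\hat f,h\rangle_H-\langle f_\rho-\hat f,h\rangle_\rho=\langle\hat f-f_\lambda,h\rangle_\lambda.$$

Thus $\hat f-f_\lambda=Z(1,\hat f)$. Since $\|\cdot\|_H\le\lambda^{-1/2}\|\cdot\|_\lambda$, it follows that

$$\|\hat f-f_\lambda\|_\lambda\le\|Z\|\Big(1+\|f_\lambda\|_H+\lambda^{-1/2}\|\hat f-f_\lambda\|_\lambda\Big).\tag{7}$$

*The deviation bound.* The Hilbert–Schmidt norm of $\xi_{x,y}$ is $\sqrt{y^2+K(x,x)}\,\|\phi_x\|_\lambda$. The first factor is at most $|y-f_\rho(x)|+\sqrt{B_\infty}+\sqrt\kappa$. By Minkowski's inequality and $p!/2\ge1$, its $p$-th moment given $x$ is at most $\frac12p!\,R^p$. Together with (6), this gives

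$$\mathbb E\|\xi_{x,y}\|_{\mathrm{HS}}^p\le\tfrac12p!\,(R^2D)\big(R\sqrt{\kappa/\lambda}\big)^{p-2}.$$

The condition of Lemma A.2 becomes $\ell\lambda D\ge16\tau\kappa$, which follows from our hypothesis because $R^2\ge\kappa$ and $D\ge1$. So, with probability at least $1-e^{-4\tau}$,

$$\|Z\|\le\|Z\|_{\mathrm{HS}}\le9R\sqrt{\tau D/\ell}\le\sqrt\lambda/2.$$

On this event the last term of (7) is absorbed by the left side, and

$$\|\hat f-f_\lambda\|_\rho\le\|\hat f-f_\lambda\|_\lambda\le18R\,(1+\|f_\lambda\|_H)\sqrt{\tau D/\ell}.\tag{8}$$

*The source condition.* We have $f_\lambda=S^*(T_\nu+\lambda)^{-1}T_\nu^{\beta/2}g$. The inequality $t^\theta\lambda^{1-\theta}\le t+\lambda$, valid for $t\ge0$ and $0\le\theta\le1$, gives

$$\|f_\rho-f_\lambda\|_\rho=\|\lambda(T_\nu+\lambda)^{-1}T_\nu^{\beta/2}g\|_\rho\le\sqrt B\,\lambda^{\beta/2},$$

$$\|f_\lambda\|_H=\|(T_\nu+\lambda)^{-1}T_\nu^{(1+\beta)/2}g\|_\rho\le\sqrt{\kappa B}\,\lambda^{-(1-\beta)_+/2}.$$

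For $\beta>1$, the second line uses $t^{(\beta-1)/2}\le\sqrt\kappa$ on $[0,\kappa]$. Since $\lambda\le1$, the theorem follows from these two bounds, (8), and $(a+b)^2\le2a^2+2b^2$. ∎

## B Eigenvalue Decay on the Sphere

### B.1 Proof of Lemma 1.1

Let $Y$ be a homogeneous harmonic polynomial of degree $m$, let $x\in S^{d-1}$, and let $G$ be a standard Gaussian vector in $\mathbb R^d$. Completing the square and using the mean value property,

$$\mathbb E\big[e^{t\langle x,G\rangle}Y(G)\big]=e^{t^2/2}\,\mathbb E\,Y(tx+G)=e^{t^2/2}\,t^m\,Y(x).$$

Compare the coefficients of $t^n$. The moment $\mathbb E[\langle x,G\rangle^nY(G)]$ equals $n!\,Y(x)/(2^ss!)$ if $n=m+2s$ for an integer $s\ge0$, and it vanishes otherwise.

By homogeneity, this moment is also $\mathbb E\|G\|^{n+m}$ times the average of $\langle x,\cdot\rangle^nY$ over the sphere. Now $\mathbb E\|G\|^{2k}=d(d+2)\cdots(d+2k-2)=2^kk!/w_k$. Taking $k=m+s$, the average equals $w_{m+s}2^{-n}\binom ns\,Y(x)$. Multiply by $|S^{d-1}|b_n$ and sum over $n$, using the uniform convergence of (1). ∎

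### B.2 Proof of Propositions 2.1–2.3

*Multiplicities.* Given $m$, let $k=k(m)$ satisfy $N_{k-1}\le m<N_k$, where $N_{-1}=0$. Since $\binom{j+d-1}{d-1}=\prod_{i=1}^{d-1}(1+j/i)$, we have $\big(\frac{j+1}{d-1}\big)^{d-1}\le N_j\le2(j+1)^{d-1}$. Hence

$$\tfrac12m^{1/(d-1)}-1\le k(m)\le(d-1)\,m^{1/(d-1)}.\tag{9}$$

Let $(u_j)$ be positive and non-increasing. If $\lambda_j\le u_j$ for all $j$, then at most $N_{k-1}\le m$ eigenvalues exceed $u_k$, so $\eta_m\le u_{k(m)}$. If $\lambda_j\ge u_j$ for all $j$, then at least $N_k>m$ eigenvalues are at least $u_k$, so $\eta_m\ge u_{k(m)}$.

*Super-geometric decay.* Take $m$ large, so that $x:=\gamma^2m^{-2\delta}\le1/2$ and $b_{m+2s}\le b_mx^s$ for all $s$. The binomial theorem gives $\binom{m+2s}{s}x^s\le(1+x)^{m+2s}$. By (2),

$$\frac{\lambda_m}{|S^{d-1}|}\le b_mw_m\sum_{s\ge0}\Big(\frac{1+x}2\Big)^{m+2s}\le\frac{16}7\,b_mw_m2^{-m}e^{mx}.$$

This is the first estimate, and (3) shows that $\lambda_m>0$ for all large $m$.

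Next, $n!\ge(n/e)^n$ gives $b_n=O(\gamma^n(n!)^{-\delta})=O(2^{-n}n^{-\delta n/2})$. Thus

$$\bar b_k=O(k^{-\delta k/2}).\tag{10}$$

By (3), the same bound holds for $\lambda_k$. By (9), $k(m)\log k(m)\ge\frac1{4(d-1)}m^{1/(d-1)}\log m$ for large $m$. The estimate of $\eta_m$ follows.

*Geometric decay.* The bounds on $\lambda_m$ follow from (3), since $\bar b_m\le c_1r^m/(1-r)$ and $\inf_m2^mw_m>0$. The bounds on $\eta_m$ follow from (9), after replacing $C_1$ by $C_1/r$.

*Polynomial decay.* Put $a=\alpha+(d-1)/2>1$ and $n=m+2s$. Since $m+s\ge n/2$, we have $w_{m+s}=O(n^{1-d/2})$. The central binomial bound $2^{-n}\binom ns\le n^{-1/2}$ and (2) then give

$$\lambda_m=O\Big(\sum_{n\ge m}n^{-a}\Big)=O(m^{1-a}).$$

This is the claimed exponent, and (9) gives the bound on $\eta_m$. ∎

## C Statistical Bounds with Dot Product Kernels

### C.1 Proof of Lemma 3.1

Let $V\subset L_2(\nu)$ be the space of polynomials of degree less than $k$. On the sphere, $x_d^2=1-x_1^2-\dots-x_{d-1}^2$. So $V$ is spanned by monomials in which $x_d$ has exponent $0$ or $1$ and the other exponents are less than $k$. Hence $\dim V\le2k^{d-1}$.

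Let $T'$ be the integral operator of $\sum_{n\ge k}b_n\langle x,x'\rangle^n$ on $L_2(\nu)$. It is positive semi-definite, has trace $\bar b_k$, and agrees with $T_\nu$ on $V^\perp$. Compute the trace of $T_\nu(T_\nu+\lambda)^{-1}$ in an orthonormal basis adapted to $V\oplus V^\perp$. A basis vector in $V$ contributes at most $1$. A basis vector $e\in V^\perp$ contributes at most $\langle T_\nu e,e\rangle_\rho/\lambda=\langle T'e,e\rangle_\rho/\lambda$. Summing proves the lemma. ∎

### C.2 Proof of Theorem 3.1

Apply Lemma 3.1 with $\lambda=1/\ell$ and $k=\lceil\log\ell/\log(1/r)\rceil$. Since $\bar b_k=O(1/\ell)$, there is $Q\ge1$, depending only on $K$ and $d$, such that

$$\mathrm{df}_\nu(1/\ell)\le D:=Q(\log\ell)^{d-1}\qquad(\ell\ge3).$$

In all three cases $\lambda_\ell\ge1/\ell$, so $\mathrm{df}_\nu(\lambda_\ell)\le D$. With $A=324R^2Q$, condition (4) is the hypothesis of Theorem A.1.

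If $\beta>1$, that theorem bounds the error by $2B/\ell+C_0\tau D/\ell$. If $\beta\le1$, we use $\tau D/\ell\le\lambda_\ell$ and obtain the bound $(2B+C_0)\lambda_\ell^\beta=(2B+C_0)a_\ell$. In both cases the error is at most $C\tau a_\ell$ with $C=2B+C_0Q$, which does not depend on $\beta$.

Finally, $\lambda_\ell\to0$, and in the three cases $\ell\lambda_\ell/(\log\ell)^{d-1}$ equals

$$\frac{\ell^{1-1/\beta}}{(\log\ell)^{d-1}},\qquad(\log\ell)^{\mu-(d-1)},\qquad(\log\ell)^{(d-1)(1/\beta-1)}.$$

Each tends to infinity, so (4) holds for all large $\ell$. ∎

### C.3 Proof of Proposition 3.2

(a) Let $\Lambda=\log\ell/\log\log\ell$, which exceeds $1$ for $\ell\ge3$, and let $k=\lceil4\Lambda/\delta\rceil$. For large $\ell$ we have $\log k\ge\frac12\log\log\ell$, so (10) gives $\bar b_k=O(1/\ell)$. Lemma 3.1 then gives $\mathrm{df}_\nu(1/\ell)\le Q\Lambda^{d-1}$ for all $\ell\ge3$ and a suitable $Q\ge1$. The rest of Appendix C.2 applies with $\Lambda$ in place of $\log\ell$.

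(b) Here $\bar b_k=O(k^{1-\alpha})$. Taking $k=\lceil\lambda^{-1/(d+\alpha-2)}\rceil$ gives $\mathrm{df}_\nu(\lambda)\le Q\lambda^{-q}$ for $0<\lambda\le1$ and a suitable $Q\ge1$. With $D=Q\lambda_\ell^{-q}$ we have $D/\ell=Q\lambda_\ell^\beta=o(\lambda_\ell)$. So Theorem A.1 applies for large $\ell$, and it bounds the error by $(2B+C_0Q)\,\tau\,\ell^{-\beta/(\beta+q)}$. ∎
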